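\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\peak}{\mathrm{peak}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the General Formula for the Stationary
Distribution of the Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Inoue, Masuyama,
Takine, and Tanaka, which expresses the distribution of the age of
information (AoI) through those of the system delay and the peak AoI
in a stationary, ergodic system with a positive and finite update
rate. We look at the total time for which the AoI would be at most $x$
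if all updates after time $T$ were cancelled. This quantity is a step
function of $T$, and adding up its jumps gives an exact identity on
every finite horizon. The formula follows on dividing by $T$ and
applying the ergodic theorem. The same identity gives the
deterministic version of the formula, for sample paths that have a
positive and finite update rate and limiting frequency distributions
of the AoI just before and just after updates. The proof needs no
integration over update cycles, no estimate of the length of an
unfinished cycle, and no Palm inversion formula.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a monitor that receives time-stamped packets from a remote
source. If $\eta_t$ is the time-stamp of the packet on display at time
$t$, then $A_t = t - \eta_t$ is called the age of information (AoI)
\cite{Kaul12}. It grows at unit rate between updates. Its value just
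before an update is the \textit{peak AoI} \cite{Costa16}, and its value
just after the update is the \textit{system delay} of the new packet.
The \textit{stationary distribution} of the AoI is
\begin{equation}
A(x) = \lim_{T \to \infty} \frac{1}{T}
\int_0^T \one_{\{A_t \leq x\}} \dd t,
\qquad x \geq 0.
\label{eq:A-def}
\end{equation}

The main theorem of Inoue, Masuyama, Takine, and Tanaka
\cite[Theorem 10]{Inoue19} concerns stationary, ergodic systems with
update rate $\lambda^{\dag} \in (0,\infty)$. It states that $A(x)$ has
the density $\lambda^{\dag}(D(x) - A_{\peak}(x))$, where $D(x)$ and
$A_{\peak}(x)$ are the distribution functions of the system delay and
the peak AoI. It also gives the Laplace-Stieltjes transform (LST) and
the moments of the AoI. The theorem is deduced there from a
deterministic version \cite[Lemma 7]{Inoue19}.

Table \ref{table:literature} lists derivations of this formula and of
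its close variants. The earlier ones are all based on the integral of a
function of the AoI over a \textit{cycle}, i.e., the interval between
two consecutive updates. In \cite{Inoue19,Champati19}, the interval
$[0,T]$ is cut into cycles, the integral over each complete cycle is
evaluated, and the remainder must be negligible as $T \to \infty$. In
\cite{Kesidis19,Jiang20,Rizk22}, the reduction to one cycle is supplied
by the Palm inversion formula. That route is brief, but it quotes the
relation between time averages and update averages, which is the main
thing to be proved, and it does not cover the deterministic version.

\begin{table}[t]
\centering
\caption{Derivations of the AoI distribution from quantities observed
at updates.}
\label{table:literature}
\begin{tabular}{lp{0.68\textwidth}}
\hline
Reference & Passage from time averages to update averages
\\ \hline
\cite{Inoue19} &
Cycle decomposition; evaluation of the cycle integral; estimate of the
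incomplete cycles by a sample-path renewal theorem
\\ \hline
\cite{Champati19} &
Cycle decomposition; evaluation of the cycle integral by cases; removal
of the incomplete cycle
\\ \hline
\cite{Kesidis19,Jiang20,Rizk22} &
Palm inversion formula; evaluation of the cycle integral
\\ \hline
This paper &
A step function equals its initial value plus its jumps
(Lemma \ref{lemma:identity})
\\ \hline
\end{tabular}
\end{table}

The purpose of this paper is to prove both the stationary and the
deterministic versions, under the original assumptions, without these
steps. Call the monitor \textit{fresh} when the AoI is at most $x$, and
write $u^+ = \max(u,0)$. If no further update comes, a monitor with AoI
$u$ stays fresh for $(x-u)^+$ more units of time. An update therefore
changes the total fresh time by
\[
(x - \mbox{system delay})^+ - (x - \mbox{peak AoI})^+,
\]
and $A(x)$ is the update rate times the mean of this change. Apart from
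elementary integration theory, the only result we quote is Birkhoff's
ergodic theorem, which identifies averages with expectations as it does
in \cite{Inoue19}.

The bookkeeping behind this argument is classical. Our identity is an
instance of the rate conservation law of Miyazawa \cite{Miyazawa94}, in
the sample-path form of Sigman \cite{Sigman91}, for the process
$(x-A_t)^+$. Conservation and level-crossing arguments for other
sawtooth processes in queues are given by Br\'emaud \cite{Bremaud91}
and Zazanis \cite{Zazanis92}. In the AoI literature, Talak, Karaman,
and Modiano \cite[Lemma 1]{Talak18} balance the growth of the AoI
itself against its drops in order to study the mean peak AoI. The
related fact that one cycle contains at most $x$ units of fresh time is
used, e.g., in \cite[Proof of Lemma 3]{Li26}. What this paper
contributes is the choice of the process $(x-A_t)^+$, together with the
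cancellation argument that verifies its balance equation without
calculation. To our knowledge, the formula of \cite{Inoue19} has not
been proved in this way before.

Section \ref{sec:sample-path} establishes the identity and the
deterministic version. Section \ref{sec:stationary} obtains the main
theorem directly from the identity, and Section \ref{sec:conclusion}
concludes the paper.

\section{Sample-Path Analysis by Cancelling Updates}
\label{sec:sample-path}

We use the notation of \cite{Inoue19}. Let
$0 = \beta_0 < \beta_1 < \beta_2 < \cdots$ satisfy
$\beta_n \to \infty$, where $\beta_n$ ($n \geq 1$) is the time of the
$n$th update. Let $X_0, X_1, \ldots$ be arbitrary non-negative numbers.
The AoI and the $n$th peak AoI ($n = 1,2,\ldots$) are
\begin{align*}
A_t &= X_{n-1} + (t - \beta_{n-1}),
\qquad t \in [\beta_{n-1},\beta_n),
\\
A_{\peak,n} &= X_{n-1} + (\beta_n - \beta_{n-1}).
\end{align*}
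Thus the AoI jumps from $A_{\peak,n}$ to $X_n$ at time $\beta_n$. We do
not require the jump to be downward. Let
$M_T = \max\{n;\, \beta_n \leq T\}$ be the number of updates in
$(0,T]$, and put
\[
J_n(x) = (x - X_n)^+ - (x - A_{\peak,n})^+.
\]

\begin{lemma}\label{lemma:identity}
For all $x \geq 0$ and $T \geq 0$,
\begin{equation}
\int_0^T \one_{\{A_t \leq x\}} \dd t + (x - A_T)^+
=
(x - A_0)^+ + \sum_{n=1}^{M_T} J_n(x).
\label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side is the total time in $[0,\infty)$ for which the AoI
would be at most $x$ if all updates later than $T$ were cancelled. The
same updates are cancelled for every $T \in [\beta_{n-1},\beta_n)$, so
the left-hand side is constant on this interval. It equals $(x-A_0)^+$
at $T=0$, and it jumps by $J_n(x)$ at $T = \beta_n$ because the
integral is continuous in $T$.
\end{proof}

Both $(x-A_0)^+$ and $(x-A_T)^+$ lie in $[0,x]$, and $M_T \to \infty$
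as $T \to \infty$. Dividing (\ref{eq:identity}) by $T$ therefore gives
\begin{equation}
\lim_{T \to \infty} \frac{1}{T} \int_0^T \one_{\{A_t \leq x\}} \dd t
=
\lim_{T \to \infty} \frac{M_T}{T}
\cdot
\lim_{N \to \infty} \frac{1}{N} \sum_{n=1}^N J_n(x),
\label{eq:limit}
\end{equation}
whenever the two limits on the right exist and are finite. To express
the result through distribution functions, we will use
\begin{equation}
(x-u)^+ = \int_0^x \one_{\{u \leq y\}} \dd y,
\qquad u \geq 0.
\label{eq:plus}
\end{equation}

The following corollary is the deterministic version
\cite[Lemma 7]{Inoue19}. It is not needed in Section
\ref{sec:stationary}.

\begin{corollary}\label{corollary:sample-path}
Suppose that $\beta_n/n \to 1/\lambda^{\dag}$ for some
$\lambda^{\dag} \in (0,\infty)$, and that the limits
\[
X^{\sharp}(y)
= \lim_{N \to \infty} \frac{1}{N} \sum_{n=1}^N \one_{\{X_n \leq y\}},
\quad
A_{\peak}^{\sharp}(y)
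= \lim_{N \to \infty} \frac{1}{N} \sum_{n=1}^N
\one_{\{A_{\peak,n} \leq y\}}
\]
exist for every $y \geq 0$. Then, for every $x \geq 0$,
\[
\lim_{T \to \infty} \frac{1}{T} \int_0^T \one_{\{A_t \leq x\}} \dd t
=
\lambda^{\dag} \int_0^x
\bigl(X^{\sharp}(y) - A_{\peak}^{\sharp}(y)\bigr) \dd y.
\]
\end{corollary}

\begin{proof}
Dividing $\beta_{M_T} \leq T < \beta_{M_T+1}$ by $M_T$ shows that the
first factor in (\ref{eq:limit}) is $\lambda^{\dag}$. By
(\ref{eq:plus}) and bounded convergence, the second factor is the
integral over $[0,x]$ above.
\end{proof}

\section{Application to Stationary FIFO Queues}
\label{sec:stationary}

We now turn to the general first-in first-out (FIFO) queueing system of
\cite{Inoue19}, which consists of the \textit{informative} packets,
i.e., those that update the monitor. The $n$th of them arrives at time
$\alpha_n$, carries the time-stamp $\alpha_n$, and departs at time
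$\beta_n$, where $\alpha_n \leq \alpha_{n+1}$ and
$\alpha_n \leq \beta_n$. Its system delay is
$D_n = \beta_n - \alpha_n$, and we set $D_0 = A_0$. The assumptions are
those of \cite[Assumption 9]{Inoue19}.

\begin{assumption}\label{assumption:main}
For a constant $\lambda^{\dag} \in (0,\infty)$, the following hold.
\begin{itemize}
\item[(i)] Informative packets arrive at long-run rate $\lambda^{\dag}$
with probability one.
\item[(ii)] $M_T/T \to \lambda^{\dag}$ with probability one.
\item[(iii)] The marked point process
$\{(\beta_n,D_n)\}_{n=0,1,\ldots}$ is stationary and ergodic, i.e., so
is the sequence $\xi_n = (\beta_{n+1}-\beta_n, D_n)$
($n = 0,1,\ldots$).
\end{itemize}
\end{assumption}

Stationarity in continuous time is treated in Remark
\ref{remark:time-stationary}. By (ii), we have $\beta_n \to \infty$, so
Section \ref{sec:sample-path} applies with $X_n = D_n$ to almost every
sample path. By (iii) and Birkhoff's ergodic theorem
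\cite[Chapter 10]{Kallenberg02}, every measurable function $g \geq 0$
satisfies
\begin{equation}
\lim_{N \to \infty} \frac{1}{N} \sum_{n=0}^{N-1} g(\xi_n)
= \E[g(\xi_0)]
\quad \mbox{with probability one}.
\label{eq:Birkhoff}
\end{equation}
Both $D_n$ and $A_{\peak,n+1}$ are functions of $\xi_n$. As the generic
system delay and peak AoI, we may thus take
\[
D = D_0, \qquad A_{\peak} = A_{\peak,1} = D + \beta_1.
\]
Let $D(x)$ and $A_{\peak}(x)$ denote their distribution functions, and
let $d^*(s)$ and $a_{\peak}^*(s)$ denote their LSTs.

\begin{theorem}[{\cite[Theorem 10]{Inoue19}}]\label{theorem:main}
Under Assumption \ref{assumption:main}, the limit (\ref{eq:A-def})
exists with probability one for each $x \geq 0$. It is the distribution
function of a random variable $A$ with the following properties.
\begin{itemize}
\item[(i)] $A$ has the density
\[
a(x) = \lambda^{\dag} \bigl(D(x) - A_{\peak}(x)\bigr),
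\qquad x \geq 0.
\]
\item[(ii)] $A$ has the LST
\[
a^*(s) = \lambda^{\dag} \cdot \frac{d^*(s) - a_{\peak}^*(s)}{s},
\qquad s > 0.
\]
\item[(iii)] For each $k = 1,2,\ldots$ with $\E[D^{k+1}] < \infty$,
\[
\E[A^k]
= \lambda^{\dag} \cdot
\frac{\E[(A_{\peak})^{k+1}] - \E[D^{k+1}]}{k+1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{eq:limit}), (\ref{eq:Birkhoff}), and (\ref{eq:plus}), we have
with probability one
\begin{equation}
A(x)
= \lambda^{\dag} \E\bigl[(x-D)^+ - (x-A_{\peak})^+\bigr]
= \lambda^{\dag} \int_0^x \bigl(D(y) - A_{\peak}(y)\bigr) \dd y,
\label{eq:main}
\end{equation}
which is (i). Since $D \leq A_{\peak}$, we can write
$a(y) = \lambda^{\dag} \Pr(D \leq y < A_{\peak})$. Hence, by Tonelli's
theorem, every measurable $f \geq 0$ satisfies
\begin{equation}
\int_0^{\infty} f(y) a(y) \dd y
= \lambda^{\dag} \E\biggl[\int_D^{A_{\peak}} f(y) \dd y\biggr].
\label{eq:test}
\end{equation}
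The choices $f(y) = e^{-sy}$ and $f(y) = y^k$ give (ii) and (iii).
Finally, $f = 1$ shows that the total mass is
$\lambda^{\dag}\E[\beta_1]$. This equals one, because
$\beta_N/N = \beta_N/M_{\beta_N}$ tends to $\E[\beta_1]$ by
(\ref{eq:Birkhoff}) and to $1/\lambda^{\dag}$ by Assumption
\ref{assumption:main} (ii).
\end{proof}

\begin{remark}
The condition $\E[D^{k+1}] < \infty$ only excludes the expression
$\infty - \infty$. It is implied by the standing convention in
\cite{Inoue19} that the moments appearing in a statement are finite.
Equation (\ref{eq:test}) holds without it. Note also that the proof
does not use Assumption \ref{assumption:main} (i).
\end{remark}

\begin{remark}\label{remark:time-stationary}
Suppose instead that the marked point process of updates is stationary
in continuous time on the whole real line, with intensity
$\lambda^{\dag} \in (0,\infty)$. Let $A(x) = \Pr(A_0 \leq x)$, and let
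$\beta_1, \beta_2, \ldots$ be the updates after time $0$. The law of
$(D,A_{\peak})$ at a typical update is then defined by
\[
\lambda^{\dag} \E[g(D,A_{\peak})]
= \E\biggl[\sum_{n=1}^{M_1} g(D_n,A_{\peak,n})\biggr]
\]
for bounded measurable $g$. Take expectations in (\ref{eq:identity})
with $T = 1$. The terms $\E[(x-A_1)^+]$ and $\E[(x-A_0)^+]$ cancel, and
what remains is (\ref{eq:main}). The FIFO order gives
$D \leq A_{\peak}$, so (\ref{eq:test}) and statements (i)--(iii) follow
as before. This is the usual way of proving a rate conservation law
\cite{Miyazawa94}, and it requires neither ergodicity nor a limit.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the general formula of \cite{Inoue19} from one observation:
the total fresh time provided by the updates received so far changes
only when another update is received. The resulting identity
(\ref{eq:identity}) is exact, and its two end terms lie in $[0,x]$
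however long the intervals between updates are. Averaging it gives both
the deterministic and the stationary versions of the formula, each
under its original assumptions.

\end{document}
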